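# The Exact Limit of Caching with Placement Cost When Files Arrive Daily and Stay at Least K Days

Claude

*Autonomous unpublished manuscript*

**Abstract.** AlHassoun, Alotaibi, El Gamal and El Gamal found the best mixture of Maddah-Ali–Niesen schemes when cache placement has a transmission cost. We ask whether any code can do better. We consider $K$ users with unlimited memory and a library that receives $N$ new files each day, each of which can be requested for $B$ days. Users store all placement messages, delivery messages serve only the current day, and message lengths are fixed before the requests. For worst case traffic and $B\ge K$, we determine the exact tradeoff between the multicast placement rates and the delivery cost. The result holds for every $N$ and $K$, and over all codes, including nonlinear codes across files. It allows a delivery message for $r$ users to cost $r^\beta$, with $0\le\beta\le1$. In particular, the linear program of AlHassoun et al. is the information-theoretic optimum of this system for all of their cost parameters. For a shared delivery link, we also give approximate converses for shorter lifetimes and uniformly random distinct requests (both with $N\ge K$ and $B\ge2$), and for users that store past deliveries. The one-shot case $B=1$ is not resolved.

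## I. Introduction

A wireless network is dimensioned for its busiest hours, and caching moves part of that traffic to quieter ones. Maddah-Ali and Niesen (MAN) showed that suitably filled caches let one coded transmission serve several different requests [3]. Filling the caches also uses the network, however. AlHassoun et al. [1], [2] therefore charged $\rho r^\alpha$ for a placement transmission to $r$ users, and minimized the peak rate subject to the off-peak cost not exceeding it. Their optimization is a Linear Program (LP) over the subfile sizes of the MAN scheme. It leaves open whether the resulting rate is a limit of the network or only of that family of schemes.

The known converses do not settle this. In the classical memory-limited problem with $N\ge K$, the MAN scheme is optimal under uncoded placement [4], [5]. Over all codes, Yu et al. [6] determined the tradeoff within a factor of about 2, and exactly for large libraries with at most five users. Coding across files can be strictly better [7], [8], and even the case of three users and three files is open (see [9]).

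In this work, we use a feature that is specific to placement cost. With unlimited memory, placement is a recurring expense only because new content keeps arriving. We therefore let $N$ files arrive each day and remain available for $B$ days. The case $B=1$ repeats the problem of [1] every day, and the schemes of [1] have the same daily costs for every $B$. A cache is now a sequence of paid messages, none of which can depend on files that arrive after it was sent. This causality is enough for an exact converse.

For worst case traffic and $B\ge K$, with fixed message lengths and delivery messages used only on their own day, we obtain the following.

* Theorem 1 gives the least delivery cost for every vector of multicast placement rates, over all codes. With unicast placement and a shared delivery link, it is exactly the MAN curve, for every number of users.
* Corollary 1 shows that the LP of [1] is optimal for all $\alpha$, $\rho$, $N$ and $K$, and extends it to delivery costs $r^\beta$.
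* Corollary 2 states exactly when uncoded caching is optimal. Coding can help even when both phases have the same architecture.

For a shared delivery link, Theorem 2 bounds what can be gained when the assumptions on lifetime, traffic and storage are relaxed.

Changing libraries were studied by Pedarsani et al. [10], who characterized a memory-limited online problem within constant multiplicative and additive gaps. Ghosh et al. [11] studied the cost of updating a given placement. Our converse builds on two known devices: conditioning on successively decoded files [6], [12], and combining several demand vectors, in particular cyclic shifts [13], [14]. We arrange these so that each message is charged according to its day and its set of receivers. The achievability combines the MAN scheme with the erasure-coding exchange between multicast rates found in Tian's work [15].

## II. System Model

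A service provider (SP) serves the users $\mathcal K=[K]$, where $[j]=\{1,\dots,j\}$. At the start of each day $n=1,2,\dots$, it receives $N\ge1$ new files. All files are independent and uniform on $F$ bits. A file is *live*, meaning that it can be requested, on the day of its arrival and on the next $B-1$ days. Each day consists of a placement phase followed by a delivery phase.

In either phase, the SP may send one error-free message to each nonempty set $S\subseteq\mathcal K$, and only the users in $S$ receive it. Caches are initially empty and have unlimited size.

**Cost functions:** Sending $F$ bits to $r$ users costs
$$c_r=\rho r^\alpha\ \text{ in the placement phase},\qquad d_r=r^\beta\ \text{ in the delivery phase},\tag{1}$$
where $\rho\ge0$ and $\alpha,\beta\in[0,1]$. We set $c_0=0$. An exponent of 0 describes a shared medium, and an exponent of 1 describes time division. The delivery link of [1] is the case $\beta=0$.

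## III. Problem Formulation

A code operates for $L$ days. Its encoders and decoders may depend on all requests made so far, and on a common random seed independent of the files.

### A. Placement Phase

On day $n$, the SP sends each set $S$ a message $V_{n,S}$ of $v_{n,S}F$ bits. This message is an arbitrary function of all files that have arrived so far. Each user stores every placement message it receives. The *placement profile* $\boldsymbol y=(y_1,\dots,y_K)$ and the off-peak cost are
$$y_t=\frac1{NL}\sum_{n=1}^L\sum_{|S|=t}v_{n,S},\qquad R_o=N\sum_{t=1}^Kc_ty_t.\tag{2}$$
As in [1], we call $t=|S|$ the *type*. The messages need not be subfiles, and $\sum_ty_t$ may exceed 1.

### B. Delivery Phase

Each user requests a live file. The SP sends each set $S$ a message of $x_{n,S}F$ bits, which is an arbitrary function of the requests and of the files that have arrived. Each user decodes from its cache and the delivery messages it receives that day. The peak cost is
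$$R_p=\sum_{s=1}^Kd_sz_s,\qquad z_s=\frac1L\sum_{n=1}^L\sum_{|S|=s}x_{n,S}.\tag{3}$$

In the *worst case scenario*, the lengths $v_{n,S}$ and $x_{n,S}$ are fixed in advance. Each user must have error probability at most $\epsilon$ on each day, for every sequence of requests. For a shared link, this is the usual convention of reserving the longest delivery message.

### C. Optimization Problem

A pair $(\boldsymbol y,R_p)$ is *achievable* if, for every $\epsilon>0$, there are codes with arbitrarily large $L$, error at most $\epsilon$, and profile and peak cost exceeding the pair by at most $\epsilon$ in each coordinate. The file size may depend on $\epsilon$ and $L$. Achievable pairs $(R_o,R_p)$ are defined in the same way. The problem of [1], [2], posed over all codes, is to find
$$R^{\rm opt}=\inf\{R:\ (R_o,R_p)=(R,R)\text{ is achievable}\}.\tag{4}$$

## IV. Main Results

We associate with each profile $\boldsymbol y$ a vector $\hat{\boldsymbol y}=(\hat y_0,\dots,\hat y_K)$. If $\sum_tty_t\ge K$, let $\hat y_K=1$ and let the other entries be zero. Otherwise, put
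$$\omega(a)=\sum_{t=1}^Ky_t\min(1,t/a),$$
and let $\ell$ be the least $a\in\mathcal K$ with $\omega(a)\le1$. Define
$$\hat y_t=\begin{cases}0,&t<\ell-1,\\ \ell\,(1-\omega(\ell)),&t=\ell-1,\\ 1-\hat y_{\ell-1}-\sum_{r>\ell}y_r,&t=\ell,\\ y_t,&t>\ell.\end{cases}\tag{5}$$
Thus the lowest types are merged into higher ones until the total size is one file. As in [1], we write $b_t=\frac{K-t}{t+1}$.

**Theorem 1.** *Let $B\ge K$, $N\ge1$ and $\beta\in[0,1]$. For the worst case scenario of Section III, $(\boldsymbol y,R_p)$ is achievable if and only if*
$$R_p\ \ge\ R^*(\boldsymbol y):=\sum_{t=0}^{K-1}\hat y_t\,b_t\,(t+1)^\beta.\tag{6}$$

**Proof:** We first give a scheme. We then derive $K$ linear inequalities that every code satisfies, and combine them to obtain (6).

### A. Achievability

Suppose that $\sum_tty_t<K$. Let $p=1-\sum_{t>\ell}y_t$ and $w=\sum_{t\le\ell}ty_t$. Then $\hat y_{\ell-1}=\ell p-w\ge0$ and $\hat y_\ell=w-(\ell-1)p$, so
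$$(\ell-1)\hat y_{\ell-1}+\ell\hat y_\ell=\sum_{t\le\ell}ty_t.\tag{7}$$
If $\ell=1$, then $\hat y_1=y_1$. If $\ell\ge2$, then $\hat y_\ell-y_\ell=(\ell-1)(\omega(\ell-1)-1)>0$. Hence $\hat{\boldsymbol y}$ is a probability vector with $\hat y_\ell\ge y_\ell$.

When a file $W$ arrives, split it into subfiles $W_S$, $S\subseteq\mathcal K$, of $\hat y_{|S|}F/\binom K{|S|}$ bits. We convey $W_S$ to the users in $S$.

A subfile of type $t$ can be conveyed by messages of any type $r$ with $1\le r\le t$. Encode it with a maximum distance separable code of length $\binom tr$ and dimension $\binom{t-1}{r-1}$, and send one symbol to each $r$-subset of $S$. Every user in $S$ receives enough symbols to decode. The total length is $t/r$ times that of the subfile, so the product of type and length is preserved.

Send the subfiles of types above $\ell$ directly, together with an amount $y_\ell$ of type $\ell$. The remaining subfiles have type $\ell-1$ or $\ell$. By (7), their total product of type and length is $\sum_{r<\ell}ry_r$, so the messages of types $r<\ell$ suffice for them. If instead $\sum_tty_t\ge K$, the same exchange conveys every file to all users.

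For delivery, let $W^{(k)}$ be the file requested by user $k$. As in [3], send $\bigoplus_{k\in T}W^{(k)}_{T\setminus\{k\}}$ to each nonempty set $T$. Each user in $T$ knows all summands except its own. The messages with $|T|=t+1$ have total length $b_t\hat y_tF$, which gives (6). Rounding losses vanish as $F\to\infty$.

### B. An inequality for causal placement

Write $A_{<j}=(A_1,\dots,A_{j-1})$, and define $A_{\le j}$ and $A_{\ge j}$ similarly. In the following claim, user $k$ decodes the blocks $A_k,A_{k+1},\dots$ in rounds $1,2,\dots,a$.

**Claim 1.** *Fix $a\in\mathcal K$. Let $\Omega,A_1,\dots,A_K$ be independent. For each nonempty $S$, let $U_{j,S}$, $j\in\mathcal K$, be a function of $(\Omega,A_{\le j})$, and let $Y_{i,S}$, $i\in[a]$, be arbitrary. Assume that all variables other than $\Omega$ take finitely many values. Suppose that*
$$H\big(A_{k+i-1}\,\big|\,\Omega,\ (U_{j,S})_{j\in\mathcal K,\,S\ni k},\ (Y_{i,S})_{S\ni k}\big)\le\zeta\tag{8}$$
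*for all $k\in\mathcal K$ and $i\in[a]$ with $k+i-1\le K$. Then*
$$\begin{aligned}\sum_{j=1}^K\min(a,j)H(A_j)\le{}&\sum_{j=1}^K\sum_S\min\big(a,|S\cap[j]|\big)H(U_{j,S})\\&+\sum_{i=1}^a\sum_S\min\big(a-i+1,|S\cap[K-i+1]|\big)H(Y_{i,S})+aK\zeta.\end{aligned}\tag{9}$$

*Proof:* Call $U_{j,S}$ *public* if $|S\cap[j]|\ge a$. Call $Y_{i,S}$ public if $|S\cap[K-i+1]|\ge a-i+1$. Define two families of collections:

* $C_i$ consists of all public $U_{j,S}$, and all public $Y_{i',S}$ with $i'\le i$.
* $P_k$ consists of the non-public $U_{j,S}$ with $k\in S\cap[j]$, and the non-public $Y_{i,S}$ with $k\in S\cap[K-i+1]$.

All entropies in the rest of this proof are conditioned on $\Omega$.

Let $i\le a$ and $j=k+i-1\le K$. The triple $(A_{<j},C_i,P_k)$ determines every message in (8). Indeed, a message $U_{j',S}$ with $j'<k$ is a function of $\Omega$ and $A_{<k}$, and every other message in (8) belongs to $C_i$ or $P_k$. Therefore
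$$\begin{aligned}H(A_j|A_{<j},C_i)&\le I(A_j;P_k|A_{<j},C_i)+\zeta\\&=H(P_k|A_{<j},C_i)-H(P_k|A_{\le j},C_i)+\zeta.\end{aligned}\tag{10}$$

Fix $k$. In the next round, the first term on the right is $H(P_k|A_{\le j},C_{i+1})$. This is at most $H(P_k|A_{\le j},C_i)$, because $C_{i+1}$ contains $C_i$. Hence the right sides of (10) sum over $i$ to at most $H(P_k)+a\zeta$.

Now fix $i$. By the chain rule and independence, the left sides of (10) sum over $k$ to
$$H(A_{\ge i}|A_{<i},C_i)\ge\sum_{j\ge i}H(A_j)-H(C_i).$$
Summing (10) over all pairs $(k,i)$ thus gives
$$\sum_{j=1}^K\min(a,j)H(A_j)\le\sum_{i=1}^aH(C_i)+\sum_{k=1}^KH(P_k)+aK\zeta.$$

A public $U_{j,S}$ occurs in $a$ of these collections, and a non-public one occurs in $|S\cap[j]|$. A public $Y_{i,S}$ occurs in $a-i+1$, and a non-public one occurs in $|S\cap[K-i+1]|$. In each case the count is the minimum in (9). We conclude by subadditivity, and by dropping the conditioning on $\Omega$. ∎

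We next average the coefficients in (9). For a uniformly random $t$-subset $S$ and a uniformly random $s$-subset $T$ of $\mathcal K$, let
$$g_a(t)=\mathbb E\sum_{j=1}^K\min\big(a,|S\cap[j]|\big),\qquad f_a(s)=\mathbb E\sum_{i=1}^a\min\big(a-i+1,|T\cap[K-i+1]|\big).$$
Note that $g_a(K)=\sum_j\min(a,j)\le aK$ and $f_a(s)\le\binom{a+1}2$.

**Claim 2.** *We have*
$$g_a(t)=(K+1)\sum_{i=1}^{\min(a,t)}\Big(1-\frac i{t+1}\Big),\qquad 0\le t\le K,\tag{11}$$
$$b_t\,f_a(t+1)=g_a(K)-g_a(t),\qquad 0\le t<K.\tag{12}$$

*Proof:* For $S=\{s_1<\dots<s_t\}$,
$$\sum_j\min(a,|S\cap[j]|)=\sum_{i\le\min(a,t)}(K+1-s_i).$$
Since $\mathbb Es_i=i(K+1)/(t+1)$, we obtain (11).

For $T=\{\tau_1<\dots<\tau_{t+1}\}$, the sum defining $f_a$ counts the pairs $(i,q)$ with $q\le a-i+1$ and $\tau_q\le K-i+1$. It therefore equals
$$\sum_{q=1}^{t+1}\big[\min(a-q+1,\ K+1-\tau_q)\big]^+.\tag{13}$$

On the other hand, $\sum_j[\min(a,j)-\min(a,|S\cap[j]|)]$ counts the pairs $(i,j)$ with $|S\cap[j]|<i\le\min(a,j)$. Put $k=j-i+1\ge1$. The condition $|S\cap[j]|<i$ says that $\mathcal K\setminus S$ has a $k$-th smallest element $\tau$, and that $\tau\le j$.

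Let $q=\tau-k+1$, which is the rank of $\tau$ in $S\cup\{\tau\}$. For a given $\tau$, the admissible values of $j$ are $\tau\le j\le\min(K,a+\tau-q)$. Their number is the term of (13) with $T=S\cup\{\tau\}$ and $\tau_q=\tau$. Summing over all pairs $(S,\tau)$ gives
$$\binom Kt\big(g_a(K)-g_a(t)\big)=\binom K{t+1}f_a(t+1),$$
which is (12). ∎

### C. Application to the daily library

Take a code with $\epsilon\le1/2$. Let $\eta=\epsilon+h_2(\epsilon)$, where $h_2$ is the binary entropy function. Fix a day $n\ge K$ and the requests of all earlier days. We apply Claim 1 as follows.

* $A_j$ consists of the $N$ files of day $n-K+j$. These are live on day $n$ because $B\ge K$.
* $\Omega$ consists of all older files and the seed. It determines all placement messages up to day $n-K$.
* $U_{j,S}=V_{n-K+j,S}$. By causality, this is a function of $(\Omega,A_{\le j})$.
* For $i\in[a]$ and $l\in[N]$, consider the request vector on day $n$ in which user $k$ asks for the $l$-th file of $A_{k+i-1}$, with the block index taken cyclically. Let $Y_{i,S}$ collect the $N$ messages that the SP would send to $S$ for these vectors.

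By Fano's inequality, (8) holds with $\zeta=NF\eta$. Also,
$$H(A_j)=NF,\qquad H(U_{j,S})\le v_{n-K+j,S}F,\qquad H(Y_{i,S})\le Nx_{n,S}F.$$

The same construction applies to each of the $K!$ orderings of the users, and the message lengths do not depend on the ordering. Average (9) over the orderings, sum over $n=K,\dots,L$, and divide by $NFL$. For each $j$, the days $n-K+j$ are distinct, so
$$\Big(1-\frac{K-1}L\Big)g_a(K)\le\sum_tg_a(t)y_t+\sum_sf_a(s)z_s+aK\eta.$$

Let $L\to\infty$ and $\epsilon\to0$ along a subsequence on which the bounded vector $(z_s)$ converges. We find that every achievable $(\boldsymbol y,R_p)$ admits $z_s\ge0$ with $\sum_sd_sz_s\le R_p$ and
$$\sum_{t=1}^Kg_a(t)y_t+\sum_{s=1}^Kf_a(s)z_s\ge g_a(K),\qquad a\in\mathcal K.\tag{14}$$

### D. Combining the inequalities

Define
$$e_a(t)=\frac{g_a(K)-g_a(t)}{(K+1)\binom{a+1}2}.$$
By (11), $g_a(t)=(K+1)t/2$ for $t\le a$, and $g_a(t)=(K+1)\big(a-\binom{a+1}2/(t+1)\big)$ for $t\ge a-1$. Hence
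$$e_a(K)=0,\qquad e_a(t-1)-e_a(t)=\min\Big(\frac1{a(a+1)},\frac1{t(t+1)}\Big).\tag{15}$$

**Claim 3.** *There are $\lambda_1,\dots,\lambda_K\ge0$ such that $b_td_{t+1}=\sum_a\lambda_ae_a(t)$ for $0\le t\le K$.*

*Proof:* Let $\Phi(s)=(K+1-s)s^\beta$ for $s>0$, and let $\Phi(0)=0$. Then $b_td_{t+1}=\Phi(t+1)/(t+1)$. Put
$$\theta_t=\Phi(t)-\tfrac12\big(\Phi(t-1)+\Phi(t+1)\big)\quad(t\in\mathcal K),\qquad\theta_{K+1}=0.$$

If $\beta=0$, then $\theta_1=(K+1)/2$ and all other $\theta_t$ vanish. If $\beta>0$, then $2\theta_t=-\int_{-1}^1(1-|u|)\Phi''(t+u)\,du$ for $t\in\mathcal K$, and
$$-\Phi''(s)=(K+1)\beta(1-\beta)s^{\beta-2}+\beta(1+\beta)s^{\beta-1}$$
is nonnegative and nonincreasing. In both cases, $\lambda_a:=a(a+1)(\theta_a-\theta_{a+1})\ge0$.

By (15), for $t\in\mathcal K$,
$$\begin{aligned}t(t+1)\sum_a\lambda_a\big(e_a(t-1)-e_a(t)\big)&=\sum_a(\theta_a-\theta_{a+1})\min\big(a(a+1),t(t+1)\big)\\&=\sum_{r=1}^t2r\theta_r=(t+1)\Phi(t)-t\Phi(t+1).\end{aligned}$$
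Thus the two sides of the claimed identity have the same increments. Both vanish at $t=K$, so they are equal. ∎

If $\sum_tty_t\ge K$, the converse is trivial, so assume otherwise. By (12), inequality (14) reads
$$\sum_{t=0}^{K-1}\frac{z_{t+1}}{b_t}e_a(t)\ge e_a(0)-\sum_{t=1}^Ky_t\big(e_a(0)-e_a(t)\big).$$
For $a\ge\ell$, the difference $e_a(0)-e_a(t)$ is proportional to $t$ on $0\le t\le\ell$. By (7), we may therefore replace $\boldsymbol y$ with $\hat{\boldsymbol y}$ on the right, which gives
$$\sum_{t=0}^{K-1}\frac{z_{t+1}}{b_t}e_a(t)\ge\sum_{t=0}^K\hat y_te_a(t).\tag{16}$$

For $a<\ell$, (15) shows that $e_a(t)\ge e_\ell(t)$, with equality when $t\ge\ell-1$. Since $\hat{\boldsymbol y}$ is supported on $t\ge\ell-1$, inequality (16) for $\ell$ implies (16) for $a$.

Multiply (16) by $\lambda_a$ and sum over $a$. By Claim 3, we get $R_p\ge\sum_sd_sz_s\ge R^*(\boldsymbol y)$. This proves Theorem 1. ∎

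For $\beta=0$, the result has a simple polyhedral form. For $R\ge0$, we have $R\ge R^*(\boldsymbol y)$ if and only if
$$\binom{a+1}2R+\sum_{t=1}^Kg_a(t)y_t\ge g_a(K)\qquad\text{for all }a\in\mathcal K.\tag{17}$$
Necessity follows from achievability, (14), and $f_a\le\binom{a+1}2$. For sufficiency, we may assume $\sum_tty_t<K$. The inequality with $a=\ell$ then says that $R\ge(K+1)\sum_t\hat y_te_\ell(t)$, and $(K+1)e_\ell(t)=b_t$ for $t\ge\ell-1$.

For example, suppose that each user receives $\mu F$ unicast bits per new file, with $\mu\le1$. Then $\boldsymbol y=(K\mu,0,\dots,0)$, and $R^*$ is the linear interpolation of $b_t$ at $t=K\mu$. This is the MAN curve.

### E. The optimal cost

**Corollary 1.** *For the worst case scenario with $B\ge K$, a pair $(R_o,R_p)$ is achievable if and only if it is coordinatewise at least a convex combination of the points*
$$Q_t=\big(Nc_t,\ b_t(t+1)^\beta\big),\qquad t=0,\dots,K.$$
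*In particular, for $\beta=0$ and all $\alpha,\rho,N,K$, the value $R^{\rm opt}$ equals the value of the LP of [1].*

*Proof:* Mixtures of MAN schemes achieve these pairs. The converse is trivial if $\rho=0$. If $\rho>0$, codes of bounded off-peak cost have bounded profiles, so we can apply Theorem 1 to a limit profile $\boldsymbol y$.

In Section IV-A, the entries $\hat y_t$ with $t\ge1$ are obtained from $\boldsymbol y$ by exchanging units of type $r$ for $r/t$ units of type $t\ge r$, and by discarding any surplus. Since $c_t/t$ is nonincreasing, $\sum_tc_t\hat y_t\le\sum_tc_ty_t$. Hence $(R_o,R_p)\ge\sum_t\hat y_tQ_t$.

The LP of [1] minimizes $R_p$ over these convex combinations subject to $R_o\le R_p$. This is the same as minimizing $\max(R_o,R_p)$: a combination with $R_o>R_p$ can be mixed with $Q_0=(0,K)$ until its coordinates agree, and this lowers $R_o$. ∎

*Uncoded caching* uses only the types $0$ and $K$.

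**Corollary 2.** *For the worst case scenario with $B\ge K\ge2$ and $\rho>0$, uncoded caching attains $R^{\rm opt}$ if and only if*
$$(t/K)^\alpha+(1-t/K)(t+1)^{\beta-1}\ge1\qquad\text{for }1\le t<K.\tag{18}$$
*For $\beta=0$, this is equivalent to $\alpha\le1+\log_{K/(K-1)}\frac K{K+1}$. For $0<\alpha=\beta<1$, it fails whenever $K^{1-\alpha}>1/\alpha$.*

*Proof:* The best uncoded scheme is the point where the segment $Q_0Q_K$ crosses the diagonal, and this point is interior to the segment. Condition (18) says that no $Q_t$ lies strictly below the line $Q_0Q_K$. If it holds, that point is optimal by Corollary 1. If it fails at $t$, the triangle $Q_0Q_tQ_K$ contains a diagonal point closer to the origin.

For $\beta=0$, (18) becomes $t^{1-\alpha}/(t+1)\le K^{1-\alpha}/(K+1)$. The left side is unimodal in $t$, so it suffices to test $t=K-1$, which gives the stated threshold. For $\alpha=\beta$ and $t=K-1$, the left side of (18) is at most $1-\alpha/K+K^{\alpha-2}$. ∎

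For $B\ge K$, the threshold found in [1] therefore holds against all codes. It was observed in [1], [2] that coding gives no gain when both phases use a shared medium. Corollary 2 confirms this, and shows that it does not extend to every pair of equal architectures.

The lifetime assumption cannot be dropped, even for $\beta=0$. If $N=1$ and $B<K$, broadcasting all live files costs $B<K=R^*(\boldsymbol 0)$. So $K$ is the smallest lifetime for which Theorem 1 holds for every $N$. If $B=1$ and $N=K\ge2$, the scheme of [7] has rate $K-1$ with $\boldsymbol y=(1/K,0,\dots,0)$, whereas $R^*(\boldsymbol y)=K-1+\frac{K-1}{2K}$.

### F. Shorter lifetimes, random traffic, and stored deliveries

In the *random scenario*, each day's request vector is uniform over the $K$-tuples of distinct live files, independently of everything else, as in [10]. Message lengths may depend on the requests made so far, and $\boldsymbol y$ and $R_p$ are expected values. The decoding requirement is unchanged. The scheme of Section IV-A achieves $R^*(\boldsymbol y)$ in every case of the following theorem.

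**Theorem 2.** *Let $\beta=0$, and let $(\boldsymbol y,R_p)$ be achievable. In (i) and (ii), assume $N\ge K$ and $B\ge2$, and put $\kappa=\frac{B+2}{B-1}$.*

*(i) For the worst case scenario, $R_p\ge R^*(\kappa\boldsymbol y)$. Consequently, the value of the LP of [1] is at most $\kappa R^{\rm opt}$.*

*(ii) For the random scenario, $R_p\ge R^*\big((1+2\sqrt{(\ln K)/K})\,\kappa\boldsymbol y\big)-1/K$.*

*(iii) If users may also store all past delivery messages, then (i), (ii) and the converse of Theorem 1 remain valid as bounds on $R_p$, after $y_K$ is replaced by $y_K+R_p/N$. In particular, for the worst case scenario with $B\ge K$, we have $R_p\ge R^*(\boldsymbol y)/(1+K/N)$.*

**Proof:** Fix a day $n\ge B$ and the earlier requests. Rank the $BN$ live files from oldest to newest. Let $m=\lfloor BN/K\rfloor$, so that $Km>(B-1)N$.

We choose $m$ disjoint groups of $K$ live files, each listed by rank. The block $A_j$ consists of the $j$-th files of the groups, omitting any whose rank is at most
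$$\big((j-1)/K-\delta\big)BN.\tag{19}$$

For (i), take $\delta=0$. Cut the newest $Km$ files into $K$ consecutive runs of $m$, and let each group contain one file from each run. No file is omitted.

For (ii), take $\delta=\sqrt{(\ln K)/K}$, and draw the groups uniformly at random, independently of everything else. The $j$-th file of a group is omitted only if at least $j$ members have rank at most (19). If (19) is positive, the expected number of such members is less than $j-\delta K$. Hoeffding's inequality [16] states that the number of marked items in a sample of size $K$, drawn without replacement, exceeds its mean by at least $\delta K$ with probability at most $e^{-2\delta^2K}$. So the $j$-th file is omitted with probability at most $K^{-2}$.

For each choice of groups, let $\Omega$ contain the seed and all files outside the blocks. A file of day $n-B+h$, $h\in[B]$, has rank at most $hN$. By (19), it can belong to $A_j$ only if
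$$j\le J_h:=\min\big(K,\lceil K(h/B+\delta)\rceil\big).$$
Thus $V_{n-B+h,S}$ is a function of $(\Omega,A_{\le J_h})$. Let $U_{j,S}$ collect these messages over all $h$ with $J_h=j$.

In round $i$, use one request vector per group, in which user $k$ asks for the file in cyclic position $k+i-1$. Then (8) holds with $\zeta=mF\eta$. In case (ii), a random ordering of the users makes each of these vectors uniform over the distinct $K$-tuples. Its expected delivery length is therefore that of day $n$.

Apply Claim 1, bounding the coefficient of $H(Y_{i,S})$ by $a-i+1$, and divide by $mF$. Average over the orderings and the days, and in case (ii) also over the groups and the earlier requests. Passing to the limit as in Section IV-C gives
$$(1-\xi)g_a(K)\le\binom{a+1}2R_p+\sum_ty_t\,\frac Nm\sum_{h=1}^B\gamma_t(J_h).\tag{20}$$
Here $\xi=0$ in (i), $\xi=K^{-2}$ in (ii), and $\gamma_t(j)=\mathbb E\min(a,|S\cap[j]|)$ for a uniform $t$-subset $S$ of $\mathcal K$.

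The function $\gamma_t$ is nondecreasing, and $\sum_{j\le K}\gamma_t(j)=g_a(t)$. For $j\ge K$, it equals $\min(a,t)$, which is at most $2g_a(t)/(K+1)$ by (11). Hence
$$\frac KB\sum_{h=1}^B\gamma_t(J_h)\le\int_0^{K(1+\delta+1/B)}\gamma_t(\lceil u\rceil)\,du\le\Big(1+2\delta+\frac2B\Big)g_a(t).$$
Since $N/m<K/(B-1)$, the coefficient of $y_t$ in (20) is at most $(1+2\delta)\kappa g_a(t)$. Also, $\xi g_a(K)\le\xi K\binom{a+1}2$.

So (17) holds for the rate $R_p+\xi K$ and the profile $(1+2\delta)\kappa\boldsymbol y$. This proves the bounds on $R_p$ in (i) and (ii). In case (i), the proof of Corollary 1 then gives a mixture of MAN schemes with costs at most $(\kappa R_o,R_p)$, which proves the statement about the LP.

For (iii), repeat each day's delivery messages in the next day's placement, addressed to all users. This produces a code that does not store deliveries, and it increases $y_K$ by at most $R_p/N$. The last assertion follows from (17) and $g_a(K)\le K\binom{a+1}2$. ∎

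## V. Numerical Results

We first take $K=5$ users, as in [1], with $B\ge5$ and a shared delivery link. By (17), the achievable region consists of the nonnegative solutions of
$$\begin{aligned}R_p+3y_1+4y_2+4.5y_3+4.8y_4+5y_5&\ge5,\\3R_p+3y_1+6y_2+7.5y_3+8.4y_4+9y_5&\ge9,\\6R_p+3y_1+6y_2+9y_3+10.8y_4+12y_5&\ge12,\\10R_p+3y_1+6y_2+9y_3+12y_4+14y_5&\ge14,\\15R_p+3y_1+6y_2+9y_3+12y_4+15y_5&\ge15.\end{aligned}$$
For $\boldsymbol y=(0.6,0,0,0.6,0)$, we get $\ell=2$ and $(\hat y_1,\hat y_2,\hat y_4)=(0.2,0.2,0.6)$. The optimal rate is $0.72$, and the second inequality is tight.

Next, let $K=100$ and $B\ge100$, with a shared delivery link and unicast placement of one tenth of a file per user for each new file. The optimal rate is $90/11\approx8.18$. The bounds of [6, Theorems 2 and 4], applied to a large live library with the same cache fraction, give about $4.84$.

The table shows $R^{\rm opt}$ for $K=N=100$, $B\ge100$ and $\rho=0.1$.

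| | $\beta=0$ | $\beta=1/2$ | $\beta=1$ | Uncoded caching |
|---|---|---|---|---|
| $\alpha=0$ | 9.09 | 9.09 | 9.09 | 9.09 |
| $\alpha=1/2$ | 19.72 | 29.42 | 50.00 | 50.00 |
| $\alpha=1$ | 26.88 | 42.07 | 90.91 | 90.91 |

At $\alpha=\beta=1/2$, coding lowers the cost by about 41%, although the two architectures agree. If the lifetime is only 31 days, Theorem 2 shows that the entries for $\beta=0$ are still within a factor of $1.1$ of optimal.

## VI. Conclusion

For worst case traffic and files that arrive daily and stay at least $K$ days, we determined the exact tradeoff between multicast placement and delivery cost in the model of Section III. No coding across files, linear or not, lowers the optimal cost below that of the MAN mixtures studied in [1]. The converse uses the fact that a placement message cannot depend on later files, so it does not settle the one-shot problem or the classical problem in which caches are refilled for free. We also leave open the exact limits for short lifetimes, random traffic and stored deliveries, and for request-dependent message lengths when $\beta>0$.
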